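# Optimal entry screening in SIS networks of prisons: at most two switches per prison after a bounded transient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal screening of new inmates when an SIS disease spreads in a strongly connected network of arbitrarily many prisons, each with its own control. Costs are linear and coefficients are constant. We assume a stability condition that holds, for instance, whenever the test is imperfect. For one prison, Gajardo, Riquelme and Vicencio proved that optimal policies are bang-bang with at most two switches. For networks, we prove that every locally optimal policy is bang-bang, with a number of switches bounded independently of the horizon and of the initial state. After a transient of bounded length, each prison screens during at most one interval. If the system starts at its endemic equilibrium and the horizon is long enough, this holds from time zero. Examples with three prisons show that neither the transient nor the long-horizon condition can be removed. Outside a set of times of bounded measure, globally optimal policies solve a static submodular minimization problem. The structure theorems also hold for open-loop schedules in the exact stochastic SIS model on a finite contact graph.

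## 1 Introduction

Testing and treating people on admission is a direct way to protect a prison from infections that circulate outside. Gajardo, Riquelme and Vicencio [8] determined when it is worth its cost, for one homogeneous prison described by a scalar SIS (susceptible-infected-susceptible) equation. They showed that partial coverage is never optimal and that screening takes place during at most one interval of time. They chose a scalar model in order to identify properties that could later be examined in more realistic ones.

A penitentiary system has many facilities, wings and risk groups, linked by contacts and transfers. Even a division into two sentence lengths changes the predicted prevalence [7]. The question is whether the two-switch structure survives in such a system. The proof in [8] follows level curves of the Hamiltonian in a plane, and it does not apply once there are two state variables.

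We answer this question for any number of groups. Under the assumptions of Section 3 (cooperative and irreducible dynamics, saturation, and stability under full screening), we prove the following. All constants depend on the model, but not on the horizon or on the initial state in the prescribed state space.

- Every locally optimal policy is bang-bang. It has at most $N$ switches, and two switches at the same prison are at least $\delta$ apart.
- After a time $\tau$, once some prison stops screening, no prison starts. From then on, each prison switches at most twice.
- From the endemic equilibrium, and for horizons longer than $\tau$, the last statement holds on the whole horizon.
- Globally optimal policies coincide with a best static policy outside a set of times of bounded measure. If that policy is unique, they follow it exactly, except in an initial and a final layer of bounded length.

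These are Theorems 1 and 2. The restrictions are necessary (Proposition 4). With three prisons, the transient can contain arbitrarily many switches, and an intermediate horizon can force two separate screening periods from the endemic equilibrium.

The closest results in high dimension concern SIR-type dynamics. Eshghi, Khouzani, Sarkar and Venkatesh [6] obtain single-threshold patching policies in clustered epidemics. Moschen and Aronna [12] prove that optimal vaccination in a metapopulation has at most one switch per region and week, by showing that the switching functions are monotone. In our problem the switching functions can oscillate. For general nonlinear systems, bounds such as Sussmann's [15] depend on the length of the time interval. Turnpike theorems such as [16] give closeness to a steady state under controllability and nondegeneracy conditions. Constant controls are optimal for a class of monotone bilinear problems that reduce to convex programs [5], whereas our cost is concave along nonnegative directions. Monotone adjustment under complementarity is studied in economics [4], and submodular minimization is used for a discrete-time SIS protection problem in [17]. We know of no earlier switching bound, uniform in the horizon, for entry screening on general SIS networks.

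The proof rests on a positive kernel, which measures how screening at one place and time increases the benefit of screening at another. Invariance under time translation expresses the slope of each switching function through this kernel. Combined with the second-order condition, this gives an inequality for every set of switches of the same type (Proposition 3). Two-sided estimates of the kernel then turn these inequalities into the theorems.

Three classical ideas enter here. Second variations with respect to switching times are developed in [1, 2]. Testing stability on the derivative of a solution comes from reaction-diffusion equations [3, 10]. Finally, products of positive matrices behave much like scalars; see [14] for a recent account.

Section 2 presents the models, and Section 3 the assumptions. Section 4 derives the necessary conditions. The main results are stated and proved in Section 5, and Section 6 concludes. The Appendix verifies the assumptions and constructs the examples.

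## 2 Communicable diseases in a network of prisons (SIS models)

Inequalities between vectors or matrices are entrywise, and $\ll$ means strict inequality in every entry. We write $\mathbf 1$ for a vector of ones, $e_i$ for the coordinate vectors, and $|\cdot|$ for the Euclidean norm and its operator norm.

**Deterministic model.** There are $d$ groups of constant size, and the first $n$ can screen their entrants. Let $x_i$ be the prevalence in group $i$ and $u_i\in[0,1]$ its screening coverage, with $u_i=0$ for $i>n$. Adding admissions and transfers to the model of [11] gives

$$\dot x_i=\mu_ip_i(1-\pi_iu_i)+(1-x_i)\sum_j\beta_{ij}x_j-(\gamma_i+\mu_i)x_i+\sum_jq_{ij}(x_j-x_i). \tag{1}$$

Here $\mu_i\ge0$ is the turnover rate, $p_i\in[0,1]$ the prevalence among entrants, and $\gamma_i>0$ the recovery rate. A screened infected entrant is detected and cured with probability $\pi_i\in(0,1]$. The contact rates $\beta_{ij}$ and transfer rates $q_{ij}$ are nonnegative. We suppose that $\mu_ip_i>0$ for $i\le n$, that $\beta\neq0$, and that $\beta+q$ is irreducible. The case $d=n=1$ is the model of [8].

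**Stochastic model.** A finite set of places is partitioned into units $P_1,\dots,P_n$, each with at least two places. Every place has one occupant. An infected occupant of $l$ infects the occupant of $k\ne l$ at rate $\beta_{kl}\ge0$, where $\beta$ is irreducible. The occupant of $k\in P_i$ recovers at rate $\gamma_k>0$. At rate $\mu_k>0$ this occupant is replaced by an entrant, who is infected with probability $\alpha_k=p_k(1-\pi_ku_i(t))$, where $p_k,\pi_k\in(0,1]$. The schedule $u(\cdot)$ is fixed in advance.

For a nonempty set $B$ of places, let $x_B(t)$ be the probability that $B$ contains an infected person, and put $x_\emptyset=0$. As in Harris's duality [9], applying the generator to the indicator of this event gives the closed system

$$\dot x_B=\sum_{k\in B}\Big[\sum_{l\notin B}\beta_{kl}(x_{B\cup\{l\}}-x_B)+(\gamma_k+\mu_k)(x_{B\setminus\{k\}}-x_B)+\mu_k\alpha_k(1-x_{B\setminus\{k\}})\Big]. \tag{2}$$

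The expected number of infected inmates is $\sum_kx_{\{k\}}$.

**The optimization problem.** Both models have the form

$$\dot x=F(x,u):=f(x)-\sum_{i=1}^nu_ig_i(x),\qquad x(0)=x_0, \tag{3}$$

with smooth vector fields $f,g_i$ on $\mathbb R^d$. A control is a measurable map $u:[0,T]\to U:=[0,1]^n$. Given infection costs $c\ge0$, $c\ne0$, and screening costs $C\gg0$, we consider

$$V(x_0,T):=\min_uJ(u),\qquad J(u):=\int_0^T\big[c\cdot x(t)+C\cdot u(t)\big]\,dt. \tag{4}$$

A control is *locally optimal* if it minimizes $J$ among the controls in some $L^1$ neighborhood of itself.

## 3 Assumptions and preliminaries

The state space is a box $X=[z,\mathbf 1]$ with $0\le z\ll\mathbf 1$. Put $A:=D_xF$ and $Q:=-D^2_xF$, so that $Q(x,u)$ is a symmetric bilinear map with values in $\mathbb R^d$. Along a trajectory, $\Phi(t,s)$ denotes the transition matrix of $\dot y=A(x(t),u(t))y$, and $\varphi(t,s):=|\Phi(t,s)|$.

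**Assumption 1 (cooperation).** The box $X$ is forward invariant under every control. On $X\times U$, the off-diagonal entries of $A$ are nonnegative, and each $g_i(x)$ is nonnegative and nonzero. Along every trajectory in $X$, $\Phi(t,s)\gg0$ for $t>s$.

**Assumption 2 (saturation).** On $X\times U$, all coefficients of $Q$ are nonnegative, $Dg_i\le0$, and $Dg_i\,g_j=Dg_j\,g_i$. Moreover, one of the following holds:

- (a) $Q(x,u)\ne0$ for all $(x,u)\in X\times U$;
- (b) $Dg_i(x)g_j(x)\ne0$ for all $i,j$ and all $x\in X$.

**Assumption 3 (stability).** The solution $x^-$ with $x^-(0)=z$ and $u\equiv\mathbf 1$ converges to an equilibrium at which all eigenvalues of $A(\cdot,\mathbf 1)$ have negative real part.

**Proposition 1.** *Model (2) satisfies Assumptions 1–3 with $z=0$. For model (1), let $s_0$ be the largest real part of an eigenvalue of $A(0,\mathbf 1)$.*

1. *If $F(0,\mathbf 1)\neq0$ or $s_0<0$, the assumptions hold with $z=0$.*
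2. *If $F(0,\mathbf 1)=0$ and $s_0>0$, they hold with some $z\gg0$, which can be chosen arbitrarily close to $0$.*

*Proof.* See Appendix A.1. ∎

The condition $F(0,\mathbf 1)\ne0$ says that some infected people still enter under full screening. Case 2 is the setting of [8], with perfect screening and $\mathcal R_0>1$. It covers every $x_0\gg0$, with constants that depend on a positive lower bound for $x_0$. The only parameters excluded are those with perfect screening of all imports and $s_0=0$, that is, $\mathcal R_0=1$.

Assumptions 1–3 are in force from now on, and $x_0\in X$. A *constant* depends only on $f,g_i,X,c,C$. The letter $M$ denotes a positive constant whose value may change between occurrences.

The set of controls on a bounded interval is weak-\* compact. Since (3) is affine in $u$, the functions $x$ and $\Phi$ depend continuously, in the uniform norm, on the initial state and on the control in this topology. In particular, (4) has a solution.

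**Lemma 1.** *There is a constant $\kappa>0$ such that $\varphi(t,s)\le Me^{-\kappa(t-s)}$ for $t\ge s$ along every trajectory. Two trajectories with the same control satisfy $|x(t)-\tilde x(t)|\le Me^{-\kappa(t-s)}|x(s)-\tilde x(s)|$.*

*Proof.* The comparison principle for cooperative systems gives $x(t)\ge x^-(t-s)$. By Assumption 2, $A$ is nonincreasing in $x$ and nondecreasing in $u$. Hence

$$A(x(t),u(t))\le A(x^-(t-s),\mathbf 1).$$

For coefficient matrices with nonnegative off-diagonal entries, the transition matrix is nonnegative and increases with the coefficients. The right-hand side converges to a stable matrix as $t-s\to\infty$, so its transition matrix decays exponentially. This proves the first claim.

The difference $x-\tilde x$ solves a linear system with matrix $\int_0^1A(\theta x+(1-\theta)\tilde x,u)\,d\theta$, to which the same bound applies. ∎

It follows that each constant control $w\in U$ has a unique equilibrium $\bar x_w$ in $X$, and that $\bar x_w$ attracts $X$ exponentially. We call $\bar x_0$, obtained without screening, the *endemic equilibrium*.

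## 4 Study of the optimal control problem

### 4.1 Variations of the cost

For any control, define the adjoint state and the switching functions by

$$\lambda(t):=\int_t^T\Phi(r,t)^\top c\,dr,\qquad \psi_i(t):=C_i-\lambda(t)\cdot g_i(x(t)).$$

Then $-\dot\lambda=c+A^\top\lambda$, and $\lambda(t)\gg0$ for $t<T$. Lemma 1 gives $|\lambda(t)|\le M\min\{1,T-t\}$. We can therefore fix a constant $\eta\in(0,1]$ such that

$$\psi_i(t)>0\quad\text{whenever }T-t\le2\eta. \tag{5}$$

Since $Dg_i\,g_j=Dg_j\,g_i$, the control cancels in the derivative of $\psi_i$:

$$\dot\psi_i=c\cdot g_i+\lambda\cdot(Df\,g_i-Dg_i\,f).$$

Thus $\dot\psi_i$ is bounded by $M$ and is $M$-Lipschitz.

For $r\ge s$ put $v_j(r,s):=\Phi(r,s)g_j(x(s))$. Writing $Q(r)=Q(x(r),u(r))$, define the linear forms

$$\ell_i(t)y:=-\lambda(t)\cdot Dg_i(x(t))y+\int_t^T\lambda(r)\cdot Q(r)\big[v_i(r,t),\Phi(r,t)y\big]\,dr.$$

Their coefficients are nonnegative, and $|\ell_i(t)|\le M$ by Lemma 1. Define the kernel

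$$K_{ij}(t,s):=\ell_i(t)\,v_j(t,s)\quad(s\le t),\qquad K_{ij}(t,s):=K_{ji}(s,t)\quad(s\ge t).$$

The two definitions agree at $s=t$ by Assumption 2. So $K$ is continuous and nonnegative on $[0,T]^2$. For fixed $T$, it depends continuously, in the uniform norm, on $u\in L^1$. We write

$$\langle Kh,\tilde h\rangle:=\sum_{i,j}\iint K_{ij}(t,s)\,h_i(t)\tilde h_j(s)\,ds\,dt.$$

**Lemma 2.** *Let $u$ and $u+h$ be controls, and let $\psi^\theta,K^\theta$ correspond to $u+\theta h$. The first two derivatives of $\theta\mapsto J(u+\theta h)$ are $\int_0^T\psi^\theta\cdot h$ and $-\langle K^\theta h,h\rangle$. In particular,*

$$J(u+h)-J(u)=\int_0^T\psi^0\cdot h\,dt-\int_0^1(1-\theta)\langle K^\theta h,h\rangle\,d\theta. \tag{6}$$

*Proof.* The derivatives $y=\partial_\theta x$ and $y'=\partial^2_\theta x$ vanish at $t=0$ and solve

$$\dot y=Ay-\sum_jh_jg_j,\qquad \dot y'=Ay'-Q[y,y]-2\sum_ih_i\,Dg_i\,y.$$

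If $\dot\xi=A\xi+b$ and $\xi(0)=0$, then $\int_0^Tc\cdot\xi=\int_0^T\lambda\cdot b$. Applied to $y$, this gives the first derivative. Applied to $y'$, it shows that the second derivative is

$$-\int_0^T\lambda\cdot\Big(Q[y,y]+2\sum_ih_i\,Dg_i\,y\Big)dt.$$

Substitute $y(t)=-\sum_j\int_0^tv_j(t,s)h_j(s)\,ds$ and apply Fubini's theorem. Finally, (6) is Taylor's formula. ∎

The next lemma compares every entry of $K$, from above and from below, with the single function $\varphi$. Its use comes from the inequality

$$\varphi(t,s')\le\varphi(t,s)\,\varphi(s,s'),\qquad s'\le s\le t. \tag{7}$$

**Lemma 3.** *There is a constant $k_0>0$ such that, for every horizon, every trajectory and all $i,j$,*

$$K_{ij}(t,s)\le M\varphi(t,s)\quad(s\le t\le T),\qquad K_{ij}(t,s)\ge k_0\,\varphi(t,s)\quad(s\le t\le T-\eta).$$

*Proof.* The upper bound follows from $|\ell_i|\le M$.

We first show that $K_{ij}(t,s)>0$ for $s\le t<T$. In case (a), the vectors $\lambda(r)$, $v_i(r,t)$ and $v_j(r,s)$ are strictly positive for $t<r<T$, so the integral term is positive. In case (b), we have $v_j(t,s)\ge\varepsilon g_j(x(t))$ for some $\varepsilon>0$, so the first term is positive.

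Now let $t\le T-\eta$ and $t-s\le2$. Reducing the horizon to $t+\eta$ can only decrease $K_{ij}(t,s)$. The resulting value is a positive continuous function of three arguments: $t-s\in[0,2]$, $x(s)\in X$, and $u(s+\cdot)$, extended arbitrarily to $[0,3]$ and given the weak-\* topology. By compactness, $K_{ij}(t,s)\ge k_1$ for a constant $k_1>0$. Since $\varphi\le M$, this settles the case $t-s\le2$.

By the same compactness, all entries of $\Phi(s+1,s)$ and $v_j(s+1,s)$ are bounded below by a positive constant. So is $\ell_i(t)\mathbf 1$, because $K_{ii}(t,t)\ge k_1$. For $t-s\ge2$ we obtain, with a constant $k_2>0$,

$$K_{ij}(t,s)=\ell_i(t)\,\Phi(t,t-1)\,\Phi(t-1,s+1)\,v_j(s+1,s)\ge k_2\,\mathbf 1^\top\Phi(t-1,s+1)\mathbf 1\ge k_2\,\varphi(t-1,s+1).$$

Finally, $\varphi(t,s)\le M\varphi(t-1,s+1)$ by (7). ∎

Since $A$ is bounded, $\varphi(t,s)\ge e^{-M(t-s)}$. Hence there is a positive function $\omega$, depending only on the data, such that

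$$K_{ij}(t,s)\ge\omega(\rho)\quad\text{whenever }|t-s|\le\rho\text{ and }t,s\in[0,T-\eta]. \tag{8}$$

### 4.2 Pontryagin extremals and switches

By Lemma 2, a locally optimal control satisfies Pontryagin's condition

$$u_i=1\text{ a.e. on }\{\psi_i<0\},\qquad u_i=0\text{ a.e. on }\{\psi_i>0\}. \tag{9}$$

**Proposition 2.** *There is a constant $\delta>0$ such that, for every locally optimal control, the zeros of each $\psi_i$ are simple and at least $\delta$ apart. In particular, there are no singular arcs and switches do not accumulate.*

*Proof.* Suppose $\psi_i(t_0)=0$. By (5), $t_0<T-2\eta$. Let $I=[t_0,t_0+\varepsilon]$ with $0<\varepsilon\le\eta$. The perturbations $(1-u_i)1_Ie_i$ and $-u_i1_Ie_i$ are both admissible, and each has constant sign. One of them, say $h$, has $L^1$ norm $m\ge\varepsilon/2$. For small $\varepsilon$, (6) and (8) give

$$0\le J(u+h)-J(u)\le m\big(|\dot\psi_i(t_0)|\,\varepsilon+M\varepsilon^2\big)-\tfrac12\,\omega(1)\,m^2.$$

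Dividing by $m\varepsilon$ and letting $\varepsilon\to0$ yields $|\dot\psi_i(t_0)|\ge\omega(1)/4$. Between two zeros of $\psi_i$ there is a zero of the $M$-Lipschitz function $\dot\psi_i$. Their distance is therefore at least $\omega(1)/(4M)$. ∎

We identify a locally optimal control with its right-continuous, piecewise constant representative, which takes values in $\{0,1\}^n$. A *switch* $a$ consists of a component $i_a$ and a time $t_a\in(0,T)$ at which $u_{i_a}$ jumps. It is a *start*, with $\sigma_a=1$, if the jump is from $0$ to $1$. Otherwise it is a *stop*, with $\sigma_a=-1$. Different components may switch at the same time.

Let $\Sigma^+$ and $\Sigma^-$ be the sets of starts and stops, and put $K_{ab}:=K_{i_ai_b}(t_a,t_b)$. By (5), all switches precede $T-\eta$, and all components end at $0$. Proposition 2 also gives

$$\sum_{a:\ |t_a-t|\ge\rho}e^{-\kappa|t_a-t|}\le Me^{-\kappa\rho}\qquad(t\in[0,T],\ \rho\ge0). \tag{10}$$

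### 4.3 Interaction between switches

The following identity is where the autonomy of the system is used.

**Lemma 4.** *For a locally optimal control and every $t\in[0,T]$,*

$$\dot\psi_i(t)=c\cdot v_i(T,t)+\ell_i(t)\Phi(t,0)F(x_0,u(0))-\sum_b\sigma_bK_{ii_b}(t,t_b). \tag{11}$$

*Proof.* Both sides are continuous, so we may suppose that $t$ is not a switching time. Between switches, $\dot x$ solves the linearized equation, and a switch $b$ adds $-\sigma_bg_{i_b}$ to it. Thus

$$\dot x(r)=\Phi(r,0)F(x_0,u(0))-\sum_{t_b<r}\sigma_b\,v_{i_b}(r,t_b). \tag{12}$$

For $r\ge t$ put $\chi(r):=(c+A(r)^\top\lambda(r))\cdot v_i(r,t)$. Between switches,

$$\dot\chi(r)=-\lambda(r)\cdot Q(r)[v_i(r,t),\dot x(r)].$$

A switch $b$ adds $-\sigma_b\,\lambda(t_b)\cdot Dg_{i_b}v_i(t_b,t)$ to $\chi$, and $\chi(T)=c\cdot v_i(T,t)$. Since $\dot\psi_i(t)=\chi(t)-\lambda(t)\cdot Dg_i\,\dot x(t)$, we get

$$\dot\psi_i(t)=c\cdot v_i(T,t)-\lambda(t)\cdot Dg_i\,\dot x(t)+\int_t^T\lambda\cdot Q[v_i(r,t),\dot x(r)]\,dr+\sum_{t_b>t}\sigma_b\,\lambda(t_b)\cdot Dg_{i_b}v_i(t_b,t).$$

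Now insert (12). Its first term contributes $\ell_i(t)\Phi(t,0)F(x_0,u(0))$. A switch with $t_b<t$ contributes $-\sigma_b\ell_i(t)v_{i_b}(t,t_b)$. A switch with $t_b>t$ contributes, together with its term in the last sum, $-\sigma_b\ell_{i_b}(t_b)v_i(t_b,t)$. In both cases the contribution equals $-\sigma_bK_{ii_b}(t,t_b)$. ∎

For a switch $a$, write the two boundary terms as

$$D_a:=-\ell_{i_a}(t_a)\Phi(t_a,0)F(x_0,u(0)),\qquad H_a:=c\cdot v_{i_a}(T,t_a).$$

They satisfy

$$|D_a|\le M\varphi(t_a,0),\qquad 0<H_a\le M\varphi(T,t_a). \tag{13}$$

**Proposition 3.** *Let $u$ be locally optimal. For every $E\subseteq\Sigma^+$,*

$$\sum_{a\in E}\Big(H_a+\sum_{b\in\Sigma^-}K_{ab}\Big)\le\sum_{a\in E}\Big(D_a+\sum_{b\in\Sigma^+\setminus E}K_{ab}\Big). \tag{14}$$

*For every $E\subseteq\Sigma^-$,*

$$\sum_{a\in E}\Big(D_a+\sum_{b\in\Sigma^+}K_{ab}\Big)\le\sum_{a\in E}\Big(H_a+\sum_{b\in\Sigma^-\setminus E}K_{ab}\Big). \tag{15}$$

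*Proof.* Let $\sigma$ be the common sign of the switches in $E$. For small $\varepsilon$ and $a\in E$, let $I_a$ be the interval of length $\varepsilon$ adjacent to $t_a$ on which $u_{i_a}=0$. Apply (6) to $h=\sum_{a\in E}1_{I_a}e_{i_a}$. By the continuity properties of $K$,

$$0\le J(u+h)-J(u)=\frac{\varepsilon^2}{2}\Big(\sum_{a\in E}|\dot\psi_{i_a}(t_a)|-\sum_{a,b\in E}K_{ab}\Big)+o(\varepsilon^2).$$

By (9) and (11),

$$|\dot\psi_{i_a}(t_a)|=-\sigma\,\dot\psi_{i_a}(t_a)=\sigma\Big(D_a-H_a+\sum_b\sigma_bK_{ab}\Big).$$

On substitution the terms with $b\in E$ cancel, leaving

$$\sigma\sum_{a\in E}\Big(D_a-H_a+\sum_{b\notin E}\sigma_bK_{ab}\Big)\ge0.$$

This is (14) for $\sigma=1$ and (15) for $\sigma=-1$. ∎

## 5 Optimal policies and value function

We state the two main results first, and then give the lemmas needed for their proofs.

**Theorem 1.** *Under Assumptions 1–3, there are constants $\delta>0$, $N$ and $\tau$ such that the following holds for every $T>0$, every $x_0\in X$ and every locally optimal control $u$.*

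1. *The control is bang-bang with at most $N$ switches. Two switches of one component are at least $\delta$ apart.*
2. *If some component stops at a time $s\ge\tau$, no component starts in $[s,T]$. In particular, each set $\{t\in[\tau,T]:u_i(t)=1\}$ is an interval, possibly empty.*
3. *If $f(x_0)\le0$ and $T\ge\tau$, every start precedes every stop. Hence each $u_i$ is the indicator of an interval, possibly empty, and has at most two switches. The nonempty intervals have a common point.*
4. *If $F(x_0,\mathbf 1)\ge0$, then for every horizon $u_i=1_{[0,t_i)}$ for some $t_i\in[0,T)$.*

The condition $f(x_0)\le0$ says that, without screening, prevalence would not initially rise in any group. It holds at the endemic equilibrium and at $x_0=\mathbf 1$. Point 4 applies to an initially healthy population when $z=0$.

Define the static cost and its best value over all-or-nothing policies by

$$G(w):=c\cdot\bar x_w+C\cdot w,\qquad G^*:=\min_{w\in\{0,1\}^n}G(w).$$

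**Theorem 2.** *Under Assumptions 1–3, there are constants $L$ and $\tau^*$ such that the following holds for every $T>0$, every $x_0\in X$ and every globally optimal control $u$.*

1. *We have $|V(x_0,T)-TG^*|\le L$, and $G(u(t))=G^*$ outside a set of measure at most $L$.*
2. *If $G$ has a unique minimizer $w^*$ in $\{0,1\}^n$ and $T\ge2\tau^*$, then $u=w^*$ on $[\tau^*,T-\tau^*]$, and $u$ is nonincreasing on $[\tau^*,T]$.*

*Moreover, $J$ and $G$ are submodular: $J(u\vee\tilde u)+J(u\wedge\tilde u)\le J(u)+J(\tilde u)$ for all controls $u,\tilde u$, and likewise for $G$.*

In particular, neither partial coverage nor rotation among prisons can achieve a long-run average cost below $G^*$. The minimizer is unique for all $C$ outside finitely many hyperplanes.

### 5.1 Switching times analysis

Throughout this subsection, $u$ is locally optimal.

**Lemma 5.** *There is a constant $R$ with the following property. If a stop occurs at a time $s\ge R$ and no start occurs in $[s-R,s)$, then no start occurs in $[s,T]$.*

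*Proof.* Let $E$ be the set of starts in $[s,T]$. Every other start precedes $s-R$. For $a\in E$, Lemmas 1 and 3, together with (7), (10) and (13), give

$$D_a+\sum_{b\in\Sigma^+\setminus E}K_{ab}\le M\varphi(t_a,s)\Big(\varphi(s,0)+\sum_{t_b<s-R}\varphi(s,t_b)\Big)\le M_0e^{-\kappa R}\varphi(t_a,s),$$

where the constant $M_0$ does not depend on $R$. The stop at time $s$ alone gives

$$\sum_{b\in\Sigma^-}K_{ab}\ge k_0\,\varphi(t_a,s).$$

Choose $R>0$ with $M_0e^{-\kappa R}<k_0$. Then (14) forces $E=\emptyset$. ∎

**Lemma 6.** *The number of switches is bounded by a constant integer $N$.*

*Proof.* Taking $E=\Sigma^+$ in (14) and using (10) and (13), we find

$$\sum_{a\in\Sigma^+}\sum_{b\in\Sigma^-}K_{ab}\le\sum_{a\in\Sigma^+}D_a\le M.$$

By (8), at most $M/\omega(R)$ stops lie within distance $R$ of a start. By Proposition 2, at most $n(R/\delta+1)$ stops lie in $[0,R]$. By Lemma 5, any other stop is followed by no start, so each component has at most one such stop. This bounds the number of stops. Every component ends at $0$, so there are no more starts than stops. ∎

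We will use the following estimate twice. If an interval $[t'-\Gamma,t')\subseteq[0,T]$ contains no switch, then Lemmas 1 and 3, with (10) and (13), give

$$\sum_{t_a\ge t'}|D_a|+\sum_{t_b<t'}H_b+\sum_{t_b<t'\le t_a}K_{ab}\le M_1e^{-\kappa\Gamma}, \tag{16}$$

with a constant $M_1$ independent of $\Gamma$ and $t'$. For the double sum, use $K_{ab}\le Me^{-\kappa(t_a-t')}e^{-\kappa(t'-t_b)}$.

**Lemma 7.** *For every $\rho>0$ there is $\tau_0(\rho)$, depending only on $\rho$ and the data, such that no start at a time $t\ge\tau_0(\rho)$ lies within distance $\rho$ of a stop.*

*Proof.* Choose $\Gamma>0$ with $M_1e^{-\kappa\Gamma}<\omega(\rho)$, and put $\tau_0(\rho)=(N+1)\Gamma$. Suppose such a start exists. One of the intervals $[j\Gamma,(j+1)\Gamma)$, $0\le j\le N$, contains no switch. Let $E$ be the set of starts after this interval; it contains the given start.

The left side of (14) is at least $\omega(\rho)$ by (8). The right side is at most $M_1e^{-\kappa\Gamma}$ by (16). This contradicts the choice of $\Gamma$. ∎

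*Proof of Theorem 1.*

1. This is Proposition 2 together with Lemma 6.

2. Put $\tau_1:=R+\tau_0(R)$, and consider a stop at a time $s\ge\tau_1$. By Lemma 7 there is no start in $[s-R,s)$. By Lemma 5 there is none in $[s,T]$. So point 2 holds for any $\tau\ge\tau_1$.

3. Choose $\Gamma>0$ with $M_1e^{-\kappa\Gamma}<\omega(\tau_1)$, and put $\tau:=\tau_1+(N+1)\Gamma$. By the previous step, it suffices to show that no stop occurs before $\tau_1$. Since $f(x_0)\le0$, every switch $a$ satisfies
$$D_a\ge\sum_ju_j(0)\,K_{i_aj}(t_a,0)\ge0.$$
Suppose $a_0$ is a stop with $t_{a_0}<\tau_1$. Its component either equals $1$ at time zero or has an earlier start. In both cases, (8) gives
$$D_{a_0}+\sum_{b\in\Sigma^+}K_{a_0b}\ge\omega(\tau_1).$$
Since $T\ge\tau$, the intervals $[\tau_1+j\Gamma,\tau_1+(j+1)\Gamma)$, $0\le j\le N$, lie in $[0,T]$. One of them contains no switch. Let $E$ be the set of stops before it, so that $a_0\in E$. All terms on the left of (15) are nonnegative, so that side is at least $\omega(\tau_1)$. By (16), the right side is at most $M_1e^{-\kappa\Gamma}$, a contradiction.

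4. Here $F(x_0,u(0))\ge F(x_0,\mathbf 1)\ge0$, so $D_a\le0$ for every switch. Taking $E=\Sigma^+$ in (14) gives $\sum_{a\in\Sigma^+}H_a\le0$. By (13), $\Sigma^+$ is empty. ∎

### 5.2 Value function and static policies

*Proof of Theorem 2.* If a control equals $w$ on an interval $I$, Lemma 1 shows that the cost incurred on $I$ differs from $|I|\,G(w)$ by at most $M$. An optimal control has at most $N+1$ constant pieces, each with value in $\{0,1\}^n$. Comparing it with a best static policy, we get

$$\int_0^TG(u(t))\,dt-(N+1)M\le V(x_0,T)\le TG^*+M.$$

On the finite set $\{0,1\}^n$, the function $G-G^*$ is nonnegative, and its nonzero values are bounded away from zero. Point 1 follows, with some $L>0$.

For point 2, put $\tau^*:=\max\{\tau,\tau_0(L)\}+L+1$. By Theorem 1, the set $W_i=\{t\in[\tau,T]:u_i(t)=1\}$ is an interval.

- If $w_i^*=1$, the complement of $W_i$ in $[\tau,T]$ has measure at most $L$. Hence $W_i\supseteq[\tau^*,T-\tau^*]$.
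- If $w_i^*=0$, then $|W_i|\le L$. Suppose $W_i$ meets $[\tau^*,T]$. Its left endpoint is then a start later than $\tau_0(L)$, and its right endpoint is a stop at distance at most $L$. This contradicts Lemma 7.

Both claims of point 2 follow.

Finally, let $u,\tilde u$ be any controls, and put $h=(u-\tilde u)^+$ and $\tilde h=(\tilde u-u)^+$. By Lemma 2 and polarization, the mixed derivative of

$$(\theta,\tilde\theta)\mapsto J(u\wedge\tilde u+\theta h+\tilde\theta\tilde h)$$

is $-\langle Kh,\tilde h\rangle\le0$, where $K$ is the kernel of the control in parentheses. Integrating over $[0,1]^2$ shows that $J$ is submodular. Taking constant controls, dividing by $T$ and letting $T\to\infty$ gives the same for $G$. ∎

A submodular function on $\{0,1\}^m$ can be minimized exactly with a number of evaluations and arithmetic operations polynomial in $m$ [13]. A best static policy can thus be found from polynomially many in $n$ evaluations of $G$. The same applies to nearly optimal schedules, although (4) is not convex.

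**Corollary 1.** *Divide $[0,T]$ into $m$ cells of length $\Delta$. The best $\{0,1\}^n$-valued control that is constant on each cell costs at most $V(x_0,T)+M\Delta^2$, with $M$ independent of $T$ and $x_0$. It can be found with a number of exact evaluations of $J$ that is polynomial in $nm$.*

*Proof.* Let $u$ be optimal, and let $u+h$ take on each cell the value of $u$ at the left endpoint. Then $\|h\|_{L^1}\le N\Delta$. Also $h_i$ is supported on cells containing a zero of $\psi_i$, where $|\psi_i|\le M\Delta$. Since $K\le M$, formula (6) gives $J(u+h)-J(u)\le M\Delta^2$. The second claim follows from submodularity and [13]. ∎

### 5.3 Necessity of the restrictions

For one prison, the two-switch property holds for all initial states and horizons [8]. With three prisons this is false.

**Proposition 4.** *Consider model (1) with $d=3$ and $F(0,\mathbf 1)\ne0$.*

1. *For every $N_0$ there are parameters, with $n=1$, and an initial state such that, for all large $T$, every locally optimal control has at least $N_0$ switches.*
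2. *There are parameters, with $n=3$, and a horizon such that, from the endemic equilibrium, every locally optimal control screens in the third prison during at least two separate intervals.*

*Proof.* See Appendices A.2 and A.3. ∎

By point 1, the constant $N$ cannot depend on the dimensions alone, and the transient in point 2 of Theorem 1 is needed even for long horizons. By point 2, the condition $T\ge\tau$ in point 3 of Theorem 1 is needed as well.

## 6 Conclusions

Under Assumptions 1–3, the structure found in [8] extends to networks of any size, apart from a transient of bounded length. For a long program launched from the endemic state, screening is first extended to a set of prisons and later withdrawn, and no prison resumes after stopping. If the best static policy is unique, a globally optimal program follows it exactly between these two phases. The same holds for open-loop schedules in the stochastic model.

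We have not estimated $N$ and $\tau$ in terms of the network, and they may be large when it is weakly connected. The proofs require constant coefficients, an exogenous prevalence among entrants, and no capacity constraint shared between prisons. They do not cover latency or immunity. Whether the number of switches has a universal bound for two prisons is also left open.

## A Appendix

### A.1 Proof of Proposition 1

**Model (1).** The off-diagonal entries of $A$ are $(1-x_i)\beta_{ij}+q_{ij}$, and $g_i=\mu_ip_i\pi_ie_i$ is constant. Also $Q[y,y]_i=2y_i(\beta y)_i$, so Assumption 2 holds with (a).

In case 1 take $z=0$. In case 2 take for $z$ a small positive multiple of the Perron eigenvector of $A(0,\mathbf 1)$. In both cases $F(z,u)\ge F(z,\mathbf 1)\ge0$. Moreover $F_i\le-\gamma_i$ when $x_i=1$. Hence $X$ is invariant and $x(t)\ll\mathbf 1$ for $t>0$. Irreducibility of $\beta+q$ then gives $\Phi(t,s)\gg0$, which completes Assumption 1.

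If $F(0,\mathbf 1)=0$ and $s_0<0$, then $x^-\equiv0$ satisfies Assumption 3. In the remaining cases, $x^-$ is nondecreasing and converges to an equilibrium $\bar x$ with $0\ll\bar x\ll\mathbf 1$. A direct computation gives

$$A(\bar x,\mathbf 1)\,\bar x=-F(0,\mathbf 1)-\operatorname{diag}(\bar x)\,\beta\bar x.$$

The right side is nonpositive and nonzero. Multiplying by the positive left Perron eigenvector of $A(\bar x,\mathbf 1)$ shows that its dominant eigenvalue is negative.

**Model (2).** On the unit cube, the right side of (2) is nonnegative when $x_B=0$ and nonpositive when $x_B=1$. So the cube is invariant. The system is affine in $x$, so $Q=0$.

The nonzero off-diagonal entries of $A$ are $\sum_{k\in B}\beta_{kl}$, in position $(B,B\cup\{l\})$, and $\gamma_k+\mu_k(1-\alpha_k)\ge\gamma_k$, in position $(B,B\setminus\{k\})$. Along these entries, any nonempty set can grow to the set of all places and then shrink to any other nonempty set. Hence $A$ is irreducible, uniformly in $u$, and $\Phi(t,s)\gg0$. Its row sums are nonpositive, and negative for singletons. So $A$ is stable, and Assumption 3 follows.

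With $m_k=\mu_kp_k\pi_k$, we have

$$g_i(x)_B=\sum_{k\in B\cap P_i}m_k(1-x_{B\setminus\{k\}}).$$

Thus $g_i\ge0$ and $Dg_i\le0$, and $g_i(x)_{\{k\}}=m_k>0$ for $k\in P_i$. Finally,

$$(Dg_i\,g_j)_B=-\sum_{\substack{k\in B\cap P_i,\ l\in B\cap P_j\\ k\ne l}}m_km_l\,(1-x_{B\setminus\{k,l\}}).$$

This is symmetric in $i$ and $j$, and it is negative for $B=\{k,l\}$ with distinct $k\in P_i$ and $l\in P_j$. So Assumption 1 holds, and Assumption 2 holds with (b). ∎

### A.2 Many switches in the transient

Consider three identical prisons with cyclic transfers, where only the first one screens:

$$\dot x_i=\tfrac14-x_i^2+x_{i-1}-x_i-\varepsilon^2u\,1_{\{i=1\}},\qquad i\in\mathbb Z/3\mathbb Z.$$

This is (1) with $\beta_{ii}=q_{i,i-1}=1$, $\mu_i=\gamma_i=p_i=\frac12$ and $\pi_1=4\varepsilon^2$. Take $c=\mathbf 1$ and $C=\varepsilon^2$, so that $\psi=\varepsilon^2(1-\lambda_1)$. Let $x_0=\frac12\mathbf 1+\varepsilon y_0$ with $y_0=(2,-1,-1)$. All error terms below are uniform in $t$, $T$, $u$ and small $\varepsilon$.

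The box $[\frac14,\frac34]^3$ is invariant. On it, $A=\Pi-I-2\operatorname{diag}(x)$, where $\Pi$ is the cyclic permutation matrix. The symmetric part of $A$ has eigenvalues at most $-\frac12$, so $\varphi(t,s)\le e^{-(t-s)/2}$.

Put $A_*=\Pi-2I$ and $y(t)=e^{tA_*}y_0$. The difference $x-\frac12\mathbf 1$ is $O(\varepsilon)$ by the same contraction estimate. Variation of constants then gives

$$x(t)=\tfrac12\mathbf 1+\varepsilon y(t)+O(\varepsilon^2),\qquad \Phi(r,t)=e^{(r-t)A_*}+O\big(\varepsilon(r-t)e^{-(r-t)/2}\big).$$

On the plane $\mathbf 1^\perp$, the matrix $\Pi$ is a rotation by $2\pi/3$. There, $e^{tA_*}$ is $e^{-5t/2}$ times a rotation by $\sqrt3\,t/2$. Hence

$$y_1(t)=2e^{-5t/2}\cos(\sqrt3\,t/2),\qquad e^{rA_*^\top}y(t+r)=e^{-5r}y(t).$$

The function $\zeta=\lambda-\mathbf 1$ solves $-\dot\zeta=A^\top\zeta-2(x-\frac12\mathbf 1)$ with $\zeta(T)=-\mathbf 1$. Therefore

$$\zeta(t)=-\Phi(T,t)^\top\mathbf 1-2\int_t^T\Phi(r,t)^\top\big(x(r)-\tfrac12\mathbf 1\big)dr=-\tfrac25\,\varepsilon\,y(t)+O\big(\varepsilon^2+e^{-(T-t)/2}\big).$$

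Take $\varepsilon$ small and then $T$ large. For every control, $\psi=-\varepsilon^2\zeta_1$ then has alternating signs at the times $2\pi j/\sqrt3$, $0\le j\le N_0$. By (9), every locally optimal control has at least $N_0$ switches. ∎

### A.3 Two screening intervals from the endemic equilibrium

In this example, two prisons feed infection into a third, which reacts quickly and has almost no effect on them. Their screening produces two successive dips in the force of infection on the third.

Let $T=5$, $\nu_1=2$, $\nu_2=1$, $\vartheta=1-e^{-2}$ and $y=x_1+\vartheta x_2$. Consider

$$\begin{aligned}\dot x_j&=\nu_j\big(\tfrac14-x_j^2\big)+\varepsilon^2(1-x_j)x_3-mu_j,\qquad j=1,2,\\ \dot x_3&=\nu_3\big(\tfrac14-x_3^2+(1-x_3)y\big)-\varepsilon u_3,\end{aligned}$$

started at its endemic equilibrium. For small $m,\varepsilon>0$ this is an irreducible instance of (1), with $\beta_{ii}=\nu_i$, $\mu_i=\gamma_i=\nu_i/2$ and $p_i=\frac12$.

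Put $s_1=1$, $s_2=4$ and $\Lambda_j(t)=(1-e^{-\nu_j(5-t)})/\nu_j$. Take

$$c=(1,1,\varepsilon\nu_3),\qquad C=\big(m\Lambda_1(s_1),\ m\Lambda_2(s_2),\ \varepsilon^2\zeta_*\big).$$

With $\zeta=\lambda_3/\varepsilon$, the switching functions are $\psi_j=m(\Lambda_j(s_j)-\lambda_j)$ for $j=1,2$, and $\psi_3=\varepsilon^2(\zeta_*-\zeta)$. We choose $m$, $\zeta_*$, $\nu_3$ and $\varepsilon$ in that order.

As $\varepsilon\to0$ with the other parameters fixed, $(x,\lambda_1,\lambda_2,\zeta)$ converges uniformly in $t$ and $u$. The limit solves the state equations with $\varepsilon=0$, started at their unique unscreened equilibrium in $[0,1]^3$, together with

$$-\dot\lambda_j=1-2\nu_jx_j\lambda_j,\qquad-\dot\zeta=\nu_3\big(1-(2x_3+y)\zeta\big),\qquad\lambda_j(5)=\zeta(5)=0.$$

Steps 1 and 2 concern this limit system.

*Step 1: choice of $m$.* Uniformly in $u$, we have $\lambda_j=\Lambda_j+O(m)$ and

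$$x_j(t)=\tfrac12-m\int_0^te^{-\nu_j(t-s)}u_j(s)\,ds+O(m^2).$$

For $u_j=1_{[0,s_j]}$ and $t\in[1,4]$, this gives $y(t)=\frac{1+\vartheta}2-mY(t)+O(m^2)$, where

$$Y(t)=\tfrac12(e^2-1)e^{-2t}+\vartheta(1-e^{-t}),\qquad \dot Y(t)=\vartheta e^{-t}(1-e^{2-t}).$$

So $Y(2)<\min\{Y(1),Y(3)\}$. Pick $Y_*$ strictly between these two numbers, and put $y_*=\frac{1+\vartheta}2-mY_*$.

For $\rho>0$, let $\mathcal U$ be the set of controls with $u_j(t)=1_{[0,s_j]}(t)$ whenever $|t-s_j|\ge\rho$, for $j=1,2$. Recall that $\Lambda_j$ is strictly decreasing. Fixing first $\rho$ and then $m$ small enough, we obtain the following, with margins independent of the control:

- (i) for every control, $\psi_j(t)$ has the sign of $t-s_j$ when $|t-s_j|\ge\rho$;
- (ii) for every $u\in\mathcal U$, $\max\{y(1),y(3)\}<y_*<y(2)$.

*Step 2: choice of $\zeta_*$ and $\nu_3$.* Let $S(y)=\sqrt{y^2+4y+1}$ and $\xi(y)=(S(y)-y)/2\ge\frac12$. The third equation reads

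$$\dot x_3=-\nu_3\big(x_3-\xi(y)\big)\big(x_3+\xi(y)+y\big),\qquad x_3(0)=\xi(y(0)).$$

We have $x_3\ge\frac12$, and $y$ is Lipschitz uniformly in $u$ and $\nu_3$. Hence $x_3=\xi(y)+O(1/\nu_3)$. As $\nu_3\to\infty$, it follows that

$$\zeta(t)=\int_t^5\nu_3\exp\Big(-\nu_3\int_t^r(2x_3+y)\,ds\Big)dr\longrightarrow\frac1{S(y(t))},$$

uniformly in $u$ and in $t\in[1,3]$. Put $\zeta_*=1/S(y_*)$. Since $S$ is increasing, (ii) lets us fix $\nu_3$ so that, again with a uniform margin:

- (iii) for every $u\in\mathcal U$, $\zeta(2)<\zeta_*<\min\{\zeta(1),\zeta(3)\}$.

*Step 3: choice of $\varepsilon$.* By uniform convergence, (i) and (iii) remain true for small $\varepsilon>0$. By (i) and (9), every locally optimal control belongs to $\mathcal U$. By (iii), its switching function $\psi_3$ is negative at $t=1$, positive at $t=2$ and negative at $t=3$. So the third prison screens, stops, and screens again. ∎
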